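# The Geometry of Contrast: Which Correlated Noise Can Masking Remove?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting a sample into two complementary views lets linear contrastive learning ignore noise that is uncorrelated across coordinates. We ask which *correlated* noise it can ignore when the law of the mask is chosen as well as possible. We work in a spiked covariance model whose features have incoherence $\mu$ and whose noise is correlated along a graph of bounded degree. (i) The optimal bias vanishes with $\mu$, uniformly over a class of graphs, if and only if the graphs have 1-Lipschitz maps into Hilbert space under which balls of any fixed radius contain boundedly many vertices. (ii) A geometric invariant determines the optimal bias on every vertex-transitive graph, up to a logarithmic factor that cannot be removed. The exact order is $\mu^{1/(k+1)}$ on $k$-dimensional grids, $1/\log(1/\mu)$ on large binary trees, and constant on expanders. (iii) A gap between the views restores the order $\mu$ on every such graph. On grids we find the exact trade-off between bias and discarded coordinates.

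## 1 Introduction

Many self-supervised methods hide part of an input and relate it to the rest. Their performance depends strongly on the shape of the hidden part. On images, joint-embedding methods learn much better features from blocks than from scattered masks (Assran et al., 2023; Xie and Alanwar, 2026). A common explanation is that neighboring coordinates share nuisance information, which a scattered mask passes to both views.

Ji et al. (2023) gave a simple account of why masking helps. In their linear model, a fair coin sends each coordinate to one of two views. Contrastive learning then performs PCA on the covariance matrix with its diagonal deleted. This removes uncorrelated noise and barely changes an incoherent signal. Their analysis tolerates off-diagonal noise only when it is negligible compared with the signal.

When neighboring coordinates have strongly correlated noise, the mask has two competing jobs. It must keep neighbors together, and it must separate nearly all other pairs equally often. This leads to our question: *for which patterns of noise correlation can a random mask do both, and how accurately?*

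We answer it by optimizing over all laws of the mask. The main step is a converse: any complementary mask that recovers all incoherent features yields a map of the noise graph into $\ell_1$ with short edges and sparsely populated balls, apart from a small exceptional set. In the other direction, such maps yield good masks. The statistical problem thus becomes a problem of coarse geometry, whose answer varies widely among graphs of the same degree.

### 1.1 Related Works

The closest work is Ji et al. (2023), whose loss and signal model we use. They prove an upper bound for one masking law and diagonal noise. Medina Moreira et al. (2026) separate masked autoencoders from PCA at linear sample size, again for independent masks and diagonal noise. Wortsman Zurich et al. (2026) analyze masked regression with random matrix theory. Bisulco et al. (2025) describe how patch size and masking ratio shape a linear masked autoencoder, and Zhai et al. (2023) compare the complexity of particular masking schemes. These works study specified families of masks. We know of no earlier lower bound that covers all masking laws under correlated noise, and no characterization of the noise that they remove.

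Zhang et al. (2022) estimate a principal subspace when a known sparse set of covariance entries is corrupted. Their algorithm edits the matrix directly, so it does not face the constraint studied here. Conditionally independent views underlie Noise2Self (Batson and Royer, 2019). Gaps between views are used in practice to suppress local shortcuts and structured noise (Doersch et al., 2015; Broaddus et al., 2020). Section 4 quantifies when a gap is necessary.

Our criterion is a relative of coarse embeddability into Hilbert space (Gromov, 1993; Yu, 2000). It bounds the cardinality of preimages instead of their diameter, as do the regular maps of Benjamini et al. (2012). Our constructions borrow random shifts (Hochbaum and Maass, 1985), exponentials of $\ell_1$ metrics (Deza and Laurent, 1997), and sums of kernels over scales (Dadarlat and Guentner, 2003). The obstruction to embedding expanders goes back to Linial et al. (1995). The new ingredient is the passage from accurate feature recovery back to geometry.

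### 1.2 Outline

Section 2 defines the model. Section 3 treats complementary views, and Section 4 allows a gap between them. Section 5 concludes. The appendices contain all proofs.

### 1.3 Notations

Throughout, $G=(V,E)$ is a graph on $V=[d]$ with maximum degree at most $\Delta$, where $\Delta\ge1$. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\Delta$ and on the noise level $\sigma$ below. We write $\circ$ for the entrywise product and $J=\mathbf 1\mathbf 1^\top$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Balls are closed and centered at vertices. The edge expansion of $G$ is $h(G)=\min_{0<|S|\le d/2}|\partial S|/|S|$.

## 2 Setup

### 2.1 Masks and the Linear Contrastive Loss

**Definition 1 (Masking Law).** A masking law $\pi$ is a distribution on pairs $(A,B)$ of disjoint subsets of $V$. Identifying sets with diagonal $0$–$1$ matrices, the two views of $x$ are $Ax$ and $Bx$. The law is *complementary* if $A\cup B=V$ almost surely. Its *kernel* is
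$$K_{ij}=\mathbb P(i\in A,\ j\in B)+\mathbb P(j\in A,\ i\in B).$$

The independent mask of Ji et al. (2023) has $K=(J-I)/2$. For $W\in\mathbb R^{r\times d}$ and $\lambda>0$, their loss, averaged over the mask, is
$$\mathcal L_n(W)=\mathbb E_\pi\Big[-\frac1n\sum_{a}\langle WAx_a,WBx_a\rangle+\sum_{a\ne b}\frac{\langle W(A+B)x_a,W(A+B)x_b\rangle}{4n(n-1)}\Big]+\frac\lambda2\|WW^\top\|_F^2 .$$
The population loss $\mathcal L$ is its expectation over the i.i.d. samples $x_1,\dots,x_n$.

### 2.2 Data Generating Process

Let $x=U^\star z+\xi$, where $U^\star\in\mathbb R^{d\times r}$ has orthonormal columns, and $z\sim N(0,I_r)$ and $\xi\sim N(0,\Sigma)$ are independent.

**Assumption 2 (Graph-Correlated Noise).** For a fixed $\sigma>0$, we have $\frac{\sigma^2}2I\preceq\Sigma\preceq\sigma^2I$. Moreover, $\Sigma_{ij}=0$ whenever $i\ne j$ and $ij\notin E$.

**Assumption 3 (Incoherence).** We have $\max_i\|e_i^\top U^\star\|^2\le\mu$, where $24r/d\le\mu\le1/2$.

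The setting of Ji et al. (2023) corresponds to an edgeless graph and $\mu\asymp r\log d/d$. A masking law may depend on $G$, $r$, $\mu$ and $\sigma$, but not on $U^\star$ or $\Sigma$.

Let $Q_W$ be the projection onto the row space of $W$, and put
$$\operatorname{err}(W)=\|(I-Q_W)U^\star\|_F .$$
When $W$ has rank $r$, this is the Frobenius sine distance. Define the *bias* of a law and the *optimal bias* of a graph by
$$\beta(\pi)=\sup_{U^\star,\,\Sigma}\ \sup_{W\in\arg\min\mathcal L}\frac{\operatorname{err}(W)}{\sqrt r},\qquad \beta^\star(G,\mu)=\inf_{\pi\text{ complementary}}\beta(\pi).$$
The first supremum runs over the models satisfying Assumptions 2 and 3.

## 3 Feature Recovery with Complementary Views

### 3.1 Contrastive Learning and Reweighted PCA

Put $\Sigma_x=U^\star U^{\star\top}+\Sigma$, $\hat\Sigma_x=\frac1n\sum_ax_ax_a^\top$ and $\hat N=\frac1{n(n-1)}\sum_{a\neq b}x_ax_b^\top$.

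**Proposition 4.** The row spaces of the minimizers of $\mathcal L$ are obtained by taking $r$ leading eigenvectors of $M=K\circ\Sigma_x$ and keeping those with positive eigenvalues. The same holds for $\mathcal L_n$ with
$$\hat M=K\circ\hat\Sigma_x-\tfrac12\mathbb E_\pi[(A+B)\hat N(A+B)].$$

See Appendix B.1 for the proof. Ideally, $K$ would vanish on the edges and be constant elsewhere off the diagonal. But a complementary kernel is an average of cuts and obeys the triangle inequality. If it vanishes on the edges of a connected graph, it vanishes everywhere. The following quantities measure the best compromise.

An *$\ell_1$-pseudometric* on $V$ has the form $D(i,j)=\|f(i)-f(j)\|_1$, where $f$ takes values in a space of arbitrary dimension.

**Definition 5 (Crowding).** For $R>0$, let
$$N_G(R)=\min_D\max_{i\in V}|\{j:D(i,j)\le R\}|,$$
where $D$ ranges over the $\ell_1$-pseudometrics that are at most $1$ on every edge. Let
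$$\gamma(G,\mu)=\min\Big\{1,\ \inf_{R>0}\Big(\frac1R+\mu N_G(R)\Big)\Big\}.$$

The term $1/R$ reflects noise that crosses the boundary of the mask. The term $\mu N_G(R)$ reflects signal lost among coordinates that are rarely separated.

### 3.2 Upper and Lower Bounds

**Theorem 6 (Optimal Masking, Upper Bound).** For every $G$ there is a complementary law with $\beta(\pi)\lesssim\gamma\log(e/\gamma)$, where $\gamma=\gamma(G,\mu)$. For this law and $n\ge d$, any minimizer $\hat W$ of $\mathcal L_n$ satisfies
$$\mathbb E\operatorname{err}(\hat W)\lesssim\sqrt r\,\gamma\log\frac e\gamma+\sqrt{\frac{dr}n}.$$

This is proved in Appendix B.1.

An incoherent signal hardly sees a tiny part of the graph, so a lower bound should involve structure that occurs in many places. Call a graph $H$ *spread in $G$* if there is a random injection $g:V(H)\to V$ that sends edges to edges and satisfies
$$\mathbb P(g(v)=i)\le\frac{\mu}{24r}\qquad\text{for all }v,i.$$
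A vertex-transitive graph is spread in itself, by a uniformly random automorphism. Any graph that has at least $24r/\mu$ disjoint copies in $G$ is spread in $G$.

**Theorem 7 (Optimal Masking, Lower Bound).** If $H$ is spread in $G$, then $\beta^\star(G,\mu)\gtrsim\gamma(H,\mu)$. In particular, every vertex-transitive $G$ satisfies
$$\gamma(G,\mu)\ \lesssim\ \beta^\star(G,\mu)\ \lesssim\ \gamma(G,\mu)\log\frac e{\gamma(G,\mu)}.\tag{1}$$
Moreover, on every graph, every complementary law satisfies
$$\beta(\pi)\gtrsim\frac1d\sum_{ij\in E}K_{ij}.\tag{2}$$

The proof occupies Appendices B.2 and B.3. It assumes nothing about the symmetry or the masking ratio of $\pi$, and the constants do not depend on $r$. By (2), independent masking has bias of constant order on every connected graph.

### 3.3 Which Noise Can Be Removed

The next result requires no symmetry of the graphs.

**Theorem 8 (Characterization).** Fix $r$ and $\sigma$. For a class $\mathcal G$ of finite graphs of degree at most $\Delta$, the following are equivalent.

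1. As $\mu\to0$, we have $\beta^\star(G,\mu)\to0$ uniformly over the graphs $G\in\mathcal G$ with at least $24r/\mu$ vertices.
2. $\sup_{G\in\mathcal G}N_G(R)<\infty$ for every $R$.
3. There are maps $\Phi_G$ from $V(G)$ to a Hilbert space that send adjacent vertices to points at distance at most $1$ and satisfy, for every $R$,
$$\sup_{G\in\mathcal G}\max_i|\{j:\|\Phi_G(i)-\Phi_G(j)\|\le R\}|<\infty.$$

The proof is in Appendix B.4. Informally, complementary masking works exactly when the coordinates can be laid out like pixels, possibly in unbounded dimension. The answer does not depend on the rank or on the signal-to-noise ratio.

We next compute exact orders. Let $X_\ell$ denote the 4-regular Cayley graphs of large girth constructed by Arzhantseva et al. (2012) and recalled in Appendix A.

**Theorem 9 (Sharp Rates).**

(a) If $G$ is edgeless, then $\beta^\star\asymp\mu$.

(b) If $G$ is the grid $[s]^k$ and $d=s^k\ge24\cdot2^kr/\mu$, then $\beta^\star\asymp\mu^{1/(k+1)}$.

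(c) If $G$ is a complete binary tree and $d\ge100r/\mu^2$, then $\beta^\star\asymp1/\log(1/\mu)$.

(d) If $G=X_\ell$, with $\mu\le\mu_0(r,\sigma)$ and $\ell\ge\ell_0(r,\mu)$, then
$$\gamma(G,\mu)\asymp\frac1{\log(1/\mu)}\qquad\text{and}\qquad\beta^\star\asymp\frac{\log\log(1/\mu)}{\log(1/\mu)}.$$

(e) Every $G$ satisfies $\beta^\star\gtrsim h(G)$. If $G$ is connected and vertex-transitive, then also $\gamma(G,\mu)\lesssim\sqrt{\mu\,d\,h(G)}$.

Appendix B.5 contains the proof. Parts (a) and (d) show that both ends of (1) are attained.

Take $\mu\asymp r\log d/d$. Part (a) shows that the term $r^{3/2}\log d/d$ in the bound of Ji et al. (2023) is sharp, whichever complementary mask is used. By (b), correlation between neighboring pixels of an image raises the optimal bias from $\mu$ to $\mu^{1/3}$. Randomly shifted square patches of side about $\mu^{-1/3}$ attain this order. By (e), no complementary mask is consistent on expanders.

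**Remark 10 (Patches Are Not Always Enough).** Partition $X_\ell$ randomly into patches with fewer vertices than its girth, and assign the patches to the views by fair coins. Each patch induces a forest, so at least $d$ of the $2d$ edges join different patches. By (2), the bias is bounded away from zero. The mask behind Theorem 9(d) nevertheless succeeds.

**Remark 11 (Coarse Embeddability Is Not Necessary).** Uniform coarse embeddability into Hilbert space implies condition 3 of Theorem 8. The converse fails, as Appendix B.4 shows.

## 4 The Impact of a Gap between the Views

We now allow coordinates that belong to neither view.

**Theorem 12 (Unrestricted Gaps).** Every masking law satisfies $\beta(\pi)\gtrsim\mu$. For every $G$, there is a masking law with $\beta(\pi)\lesssim\mu$ and, for $n\ge d$,
$$\mathbb E\operatorname{err}(\hat W)\lesssim\sqrt r\,\mu+\sqrt{dr/n}.$$

Hence the obstruction of Section 3 comes entirely from complementarity. It remains to ask how much must be discarded.

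Mixing a law with the trivial mask $(V,\emptyset)$ scales down both its kernel and its discard probabilities, without changing its bias. We therefore compare the two. Let $\operatorname{med}(K)$ be the largest $t$ such that at least half of the $d^2$ entries of $K$ are at least $t$. A law has *discard rate at most $\eta$* if
$$\mathbb P(i\notin A\cup B)\le\eta\operatorname{med}(K)\qquad\text{for all }i.$$
Let $\beta^\star_\eta$ be the infimum of $\beta(\pi)$ over these laws.

**Theorem 13 (Bias versus Discard Rate).** Suppose that $\pi$ has discard rate at most $\eta$ and that $H$ is spread in $G$. Then
$$\beta(\pi)\gtrsim\mu\,N_H\Big(\frac c{\beta(\pi)+\eta}\Big),\qquad\qquad\beta(\pi)+\eta\gtrsim h(G).\tag{3}$$
For the grids of Theorem 9(b) and $0<\eta\le1$,
$$\beta^\star_\eta\asymp\min\{\mu^{1/(k+1)},\ \mu\,\eta^{-k}\}.$$

Both theorems are proved in Appendix C. On a grid, gaps start to improve the rate at $\eta\asymp\mu^{1/(k+1)}$. Beyond that point, the optimal order is attained by contrasting a random crop with the rest of the image across a one-pixel margin. On an expander, a small bias requires a discard rate bounded away from zero.

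## 5 Conclusion

The power of complementary masking against local noise is governed by how sparsely the noise graph can be placed in $\ell_1$. This gives an exact criterion for vanishing bias, optimal masks on several families of graphs, and a quantitative reason to leave gaps between views. Our lower bounds concern the population linear contrastive loss and worst-case incoherent features. They are not information-theoretic, as Theorem 12 shows. We do not know whether the same geometry constrains nonlinear encoders or masks learned from the data.

## Appendix A. Background

We use the following known facts.

**(F1)** On a finite set, the $\ell_1$-pseudometrics are exactly the nonnegative combinations of the cuts $|\mathbf 1_S(i)-\mathbf 1_S(j)|$. They include all pseudometrics $\mathbb E|Y_i-Y_j|$ with integrable $Y_i$, and all Euclidean pseudometrics (Deza and Laurent, 1997).

**(F2)** For Gaussian samples and $n\ge d$, we have $\mathbb E\|\hat\Sigma_x-\Sigma_x\|_2\lesssim\|\Sigma_x\|_2\sqrt{d/n}$ (Vershynin, 2018, Theorem 4.7.1).

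**(F3)** Start from the free group on two generators, and pass $\ell$ times to the subgroup generated by squares. Let $X_\ell$ be the Cayley graph of the finite quotient. Its girth tends to infinity with $\ell$. It carries an $\ell_1$ metric, the wall metric, which is at most the graph distance. The two agree whenever either is less than the girth of $X_{\ell-1}$ (Arzhantseva et al., 2012, Propositions 3.4 and 3.11 and Lemma 4.4).

**(F4)** The simple random walk operator on the 4-regular tree has norm $\sqrt3/2$ (Kesten, 1959).

**(F5)** Every 4-regular graph has a two-fold cover whose adjacency eigenvalues, on functions that are odd under exchanging the sheets, are at most $2\sqrt3$ (Marcus et al., 2015).

The next construction is standard.

**Lemma A.1.** For every $\ell_1$-pseudometric $D$ there are random signs $(\zeta_i)_{i\in V}$ with $\mathbb E\zeta_i\zeta_j=e^{-D(i,j)}$.

*Proof.* Write $D$ as a combination of cuts $S$ with weights $c_S$. Start with all signs positive. Independently for each $S$, flip the signs in $S$ a Poisson number of times with mean $c_S/2$. The number of flips that separate $i$ from $j$ is Poisson with mean $D(i,j)/2$, which gives the claim. ∎

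## Appendix B. Omitted Proofs for Section 3

### B.1 Proofs of Proposition 4 and Theorem 6

*Proof of Proposition 4.* Expanding the inner products gives
$$\mathcal L_n(W)=-\tfrac12\operatorname{tr}(W\hat MW^\top)+\tfrac\lambda2\|WW^\top\|_F^2=\tfrac\lambda2\Big\|W^\top W-\frac{\hat M}{2\lambda}\Big\|_F^2+\text{const}.$$
The nearest positive semidefinite matrices of rank at most $r$ keep the positive parts of $r$ largest eigenvalues. Since $\mathbb E\hat N=0$, we have $\mathbb E\hat M=M$, and the same argument applies to $\mathcal L$. ∎

Call $K$ *$(\varepsilon,N)$-flat at level $\theta>0$* if all its entries are at most $\theta$, its entries on edges are at most $\varepsilon\theta$, and each row has at most $N$ entries below $(1-\varepsilon)\theta$.

**Lemma B.1.** If $K$ is $(\varepsilon,N)$-flat at level $\theta$, then $\beta(\pi)\lesssim\varepsilon+\mu N$. For $n\ge d$,
$$\mathbb E\operatorname{err}(\hat W)\lesssim\sqrt r\,\big(\varepsilon+\mu N+\theta^{-1}\sqrt{d/n}\big).$$

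*Proof.* Let $P=U^\star U^{\star\top}$, so that $|P_{ij}|\le\mu$ and $\|P\|_F=\sqrt r$. Write $K/\theta-J=R_1+R_2$, where $R_1$ consists of the entries below $-\varepsilon$. Then $M/\theta=P+E_1+E_2$ with
$$E_1=R_1\circ P+(K/\theta)\circ\Sigma,\qquad E_2=R_2\circ P.$$
Since $K$ has zero diagonal, absolute row sums give $\|E_1\|_2\le\mu N+\Delta\sigma^2\varepsilon$. Also $\|E_2\|_F\le\varepsilon\sqrt r$.

We apply the usual variational argument (see Vu and Lei, 2013). Let $W$ be a minimizer, $Q=Q_W$ and $a=\operatorname{err}(W)$. Then $a^2=\langle P,P-Q\rangle$. Since $Q$ has rank at most $r$, we get $\|Q-P\|_F\le\sqrt2a$ and $\|Q-P\|_*\le2\sqrt r\,a$. Proposition 4 gives $\langle M,Q-P\rangle\ge0$. Hence
$$a^2\le\langle E_1+E_2,Q-P\rangle\le\big(2\sqrt r\|E_1\|_2+\sqrt2\|E_2\|_F\big)a,$$
which bounds the bias.

For $\hat W$, add $(\hat M-M)/\theta$ to $E_1$. Every matrix $Y$ satisfies
$$\|K\circ Y\|_2=\|\mathbb E_\pi(AYB+BYA)\|_2\le2\|Y\|_2.$$
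Moreover, $\hat N=(n\bar x\bar x^\top-\hat\Sigma_x)/(n-1)$, where $\bar x$ is the sample mean. Thus $\mathbb E\|\hat N\|_2\le2\operatorname{tr}(\Sigma_x)/(n-1)\lesssim d/n$. By (F2), $\mathbb E\|\hat M-M\|_2\lesssim\sqrt{d/n}$. ∎

*Proof of Theorem 6.* The case $\gamma=1$ is trivial. Otherwise choose $R$ with $1/R+\mu N_G(R)\le\min\{1,2\gamma\}$, and let $D$ attain $N_G(R)$. Put $\varepsilon=\log(eR)/R$. Apply Lemma A.1 to $\varepsilon D$, and take $A=\{i:\zeta_i=1\}$ and $B=V\setminus A$.

The kernel is $K_{ij}=(1-e^{-\varepsilon D(i,j)})/2$. Since $e^{-\varepsilon R}=1/(eR)\le\varepsilon$, it is $(\varepsilon,N_G(R))$-flat at level $1/2$. The function $t\log(e/t)$ increases on $(0,1]$, so $\varepsilon\lesssim\gamma\log(e/\gamma)$. Lemma B.1 completes the proof. ∎

### B.2 From Feature Recovery to Geometry

In this subsection $\pi$ is any masking law. Let $m$ be the power of two with $1/\mu\le m<2/\mu$. Then $m\ge2$ and $d>12rm$. For $T\subseteq V$, write
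$$\bar K(T)=|T|^{-2}\sum_{i,j\in T}K_{ij}.$$

We probe $K$ with rank-one models. A *test* on a set $S$ of size $2m$ consists of a probability vector $w$ on $S$ with entries in $[\frac1{4m},\frac3{4m}]$, and a matching $F$ of $G$ inside $S$. Put $u_i=\sqrt{w_i}$ and $\tau=\sigma^2/4$, and let $\Gamma_F$ be the adjacency matrix of $F$. The matrix of the test is the $S\times S$ matrix
$$M_{w,F}=K\circ(uu^\top+\tau\Gamma_F).$$
The *error* of the test is the largest sine of the angle between $u$ and a leading eigenvector of $M_{w,F}$. If $M_{w,F}=0$, the error is $1$. Let $\omega(S)$ be the supremum of the errors of all tests on $S$.

**Lemma B.2.** Any family of at most $r$ disjoint sets $S_a$ of size $2m$ satisfies $\sum_a\omega(S_a)^2\le2r\beta(\pi)^2$.

*Proof.* Enlarge the family to exactly $r$ sets. On each $S_a$ choose a test, with vector $u_a$ and with error $\omega_a$ attained by a leading eigenvector $v_a$. Let $F$ be the union of the matchings. The model
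$$U^\star=[u_1,\dots,u_r],\qquad\Sigma=\sigma^2(3I+\Gamma_F)/4$$
satisfies Assumptions 2 and 3. Its matrix $M$ is the direct sum of the test matrices and a zero block.

Choose a minimizer $W$ from an eigenbasis adapted to these blocks, listing $v_a$ first within its block. Suppose it uses $n_a$ eigenvectors of block $a$. That block contributes $1$ to $\operatorname{err}(W)^2$ if $n_a=0$, and contributes $\omega_a^2$ if $n_a=1$. Since $\sum_an_a\le r$, there are no more blocks with $n_a\ge2$ than blocks with $n_a=0$. Therefore $\sum_a\omega_a^2\le2\operatorname{err}(W)^2\le 2r\beta(\pi)^2$. Now take suprema over the tests. ∎

**Lemma B.3.** Let $|S|=2m$ and $\omega=\omega(S)\le1/12$. Then $\bar K(S)>0$, and the following hold.

(i) If $T\subset S$ and $|T|=m$, then $|\bar K(T)-\bar K(S)|\le27\omega\bar K(S)$.

(ii) If $T_1,\dots,T_t$ partition $S$ into sets of equal size and $t$ is even, then
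$$\Big|\frac1t\sum_a\bar K(T_a)-\bar K(S)\Big|\le27t\,\omega\bar K(S).$$

(iii) If $F$ is a matching of $G$ inside $S$ with $|F|\le m/2$, then $\tau\sum_{ij\in F}K_{ij}\le39\omega m\bar K(S)$.

*Proof.* Since $\omega<1$, no test matrix vanishes, so $\bar K(S)>0$.

Fix a test with matrix $M'$. Its entries are nonnegative, so its top eigenvalue is $\lambda_1=\|M'\|_2$. Decomposing $u$ along a leading eigenvector and its orthogonal complement gives
$$u^\top M'u\ge\lambda_1(1-2\omega^2)\ge\lambda_1/2,\qquad\|M'u-\lambda_1u\|\le2\lambda_1\omega.$$
Let $f\in\{\pm1\}^S$ have sum zero, and put $y_i=f_i/u_i$. Then $y\perp u$ and $\|y\|^2\le8m^2$. Thus
$$|y^\top M'u|\le12\,\omega m\;u^\top M'u.\tag{4}$$

Take $F=\emptyset$ and $w=(\mathbf 1\pm f/2)/(2m)$. Then $y^\top M'u=f^\top Kw$, and $u^\top M'u=w^\top Kw\le\frac94\bar K(S)$. Using both signs in (4), we obtain
$$2|f^\top K\mathbf 1|+|f^\top Kf|\le108\,\omega m^2\bar K(S).\tag{5}$$

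For (i), take $f=2\mathbf 1_T-\mathbf 1$. Then $4m^2(\bar K(T)-\bar K(S))=2f^\top K\mathbf 1+f^\top Kf$, and (5) applies.

For (ii), let $f$ equal $1$ on a uniformly random half of the parts and $-1$ on the others. For $i,j$ in different parts, $\mathbb Ef_if_j=-1/(t-1)$. Therefore
$$\mathbb Ef^\top Kf=\frac{4m^2}{t-1}\Big(\frac1t\sum_a\bar K(T_a)-\bar K(S)\Big),$$
and (5) gives the claim.

For (iii), use the test with uniform $w$ and matching $F$. Choose $f$ equal to $1$ on all matched vertices. With $\Lambda=\sum_{ij\in F}K_{ij}$, we have
$$y^\top M'u=\frac{f^\top K\mathbf 1}{2m}+2\tau\Lambda,\qquad u^\top M'u=\bar K(S)+\frac{\tau\Lambda}m.$$
By (4) and (5), $2\tau\Lambda\le39\omega m\bar K(S)+12\omega\tau\Lambda$. Since $12\omega\le1$, this proves (iii). ∎

All our lower bounds rest on the next proposition and its proof.

**Proposition B.4 (Structure of Accurate Masks).** Suppose that $\beta(\pi)\le\delta$, where $0<\delta\le1/540$. Then $\delta\ge1/(320m)$. If moreover $\pi$ has discard rate at most $\eta$, then there are random signs $(\zeta_i)$ and a set $Y$ with $|Y|\le3rm$ such that $D(i,j)=\mathbb E|\zeta_i-\zeta_j|$ has the following properties.

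(a) Every set $F$ of at most $rm$ edges satisfies $\sum_{ij\in F}D(i,j)\le C_1(\delta+\eta)rm$. Consequently, $\sum_{ij\in E}D(i,j)\lesssim(\delta+\eta)d$.

(b) Every $D$-ball of radius $1/10$ has at most $320\delta m\le m$ vertices outside $Y$.

(c) $D(i,j)\ge K_{ij}/2$ for all $i,j$.

*Proof.* **Step 1. Find a common scale.** Choose a maximal disjoint family of $2m$-sets with $\omega(S)>1/270$. By Lemma B.2, it has fewer than $r$ members. Applying that lemma to the whole family shows that it has at most $2r(270\delta)^2$ members. Its union $Z$ therefore satisfies
$$|Z|\le(540\delta)^2rm\le rm.$$
Every $2m$-set outside $Z$ has $\omega(S)\le1/270$.

Fix an $m$-set $T_0$ outside $Z$, and let $\theta=\bar K(T_0)$. By Lemma B.3(i), disjoint $m$-sets outside $Z$ have positive values of $\bar K$, with ratio in $[9/11,11/9]$. Any $m$-set $T$ outside $Z$ can be compared with $T_0$ through a third set disjoint from both. Hence $\bar K(T)/\theta\in[(9/11)^2,(11/9)^2]$. One more use of Lemma B.3(i) gives
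$$\theta/2\le\bar K(S)\le2\theta\qquad\text{for all $2m$-sets $S$ outside $Z$}.\tag{6}$$

**Step 2. Bound the kernel on edges.** Let $F$ be a set of at most $rm$ edges avoiding $Z$. Greedy edge coloring splits $F$ into $2\Delta$ matchings. It can therefore be split into $4\Delta$ groups, each consisting of $r$ vertex-disjoint matchings of at most $m/2$ edges.

Within one group, enlarge the vertex sets of these matchings to disjoint $2m$-sets $S_1,\dots,S_r$ outside $Z$. Lemma B.2 and the Cauchy–Schwarz inequality give $\sum_a\omega(S_a)\le\sqrt2\,r\delta$. By Lemma B.3(iii) and (6),
$$\sum_{ij\in F}K_{ij}\lesssim\delta\,\theta\,rm.\tag{7}$$

**Step 3. Bound the number of clusters.** Call a set outside $Z$ a *cluster* if $K_{ij}\le\theta/4$ for all its pairs. Let $t$ be an even divisor of $2m$ with $t\le1/(80\delta)$. We claim that there are no $rt$ disjoint clusters of size $2m/t$.

Otherwise, group such clusters into $r$ sets $S_a$ of $t$ clusters each. By (6), each cluster $T$ in $S_a$ has $\bar K(T)\le\bar K(S_a)/2$. Lemma B.3(ii) then gives $\omega(S_a)\ge1/(54t)>\sqrt2\,\delta$ for every $a$. This contradicts Lemma B.2.

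Now let $t$ be the largest power of two not exceeding $1/(80\delta)$. Singletons are clusters, because $K$ has zero diagonal. The claim therefore forces $t<2m$. Since $t>1/(160\delta)$, we obtain $\delta\ge1/(320m)$.

Put $b=2m/t\le320\delta m$. Let $Y$ be the union of $Z$ and a maximal disjoint family of clusters of size $b$. By the claim, $|Y|\le3rm$. By maximality, no cluster of size $b$ lies outside $Y$.

**Step 4. Construct the metric.** Averaging (6) over $S$ shows that the mean of $K$ over distinct pairs outside $Z$ is at most $3\theta$. At most $d^2/6$ ordered pairs meet $Z$. So at least $d^2/3$ pairs outside $Z$ have $K_{ij}\ge\operatorname{med}(K)$, and $\operatorname{med}(K)\le9\theta$.

Let $K'_{ij}$ be the probability that exactly one of $i,j$ lies in $A$. This is an $\ell_1$-pseudometric, and
$$K_{ij}\le K'_{ij}\le K_{ij}+18\eta\theta.$$
Lemma A.1 applied to $K'/\theta$ gives signs with $D(i,j)=1-\exp(-K'_{ij}/\theta)$. Since $\theta\le1$ and $K_{ij}\le1$, property (c) follows.

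For (a), at most $\Delta|Z|\lesssim\delta rm$ edges meet $Z$, and $D\le1$ on them. On the other edges, use $D\le K/\theta+18\eta$ and (7). Splitting $E$ into groups of at most $rm$ edges gives the second bound in (a).

For (b), $D(i,j)\le1/10$ implies $K'_{ij}\le\theta/8$. By the triangle inequality for $K'$, the part of a ball of radius $1/10$ outside $Y$ is a cluster. It therefore has fewer than $b$ vertices. ∎

### B.3 Proofs of Theorem 7 and of (3)

Let $\delta=\beta(\pi)$, which is positive by Proposition B.4. If $\delta>1/540$, all the claims hold after adjusting constants. Indeed, $\gamma\le1$, $h(G)\le\Delta$, $|E|\le\Delta d$, and $N_H(R)=1$ for $R<1$. So assume $\delta\le1/540$, and take $D$ and $Y$ from Proposition B.4.

Let $g$ be a random injection showing that $H$ is spread. Define the $\ell_1$-pseudometric
$$\bar D(v,v')=\mathbb ED(g(v),g(v')).$$
We have $\mathbb P(g(v)=i)\le1/(12rm)$. Thus the image of a given edge of $H$ equals any given edge of $G$ with probability at most $1/(rm)$. By (a), $\bar D\le C_1(\delta+\eta)$ on every edge of $H$.

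Let $\mathcal B$ be a $\bar D$-ball of radius $1/40$ with center $v_0$. For each $v\in\mathcal B$,
$$\mathbb P\big(D(g(v),g(v_0))>1/10\big)\le1/4,\qquad\mathbb P(g(v)\in Y)\le1/4.$$
So some realization of $g$ maps at least half of $\mathcal B$ outside $Y$ and into one $D$-ball of radius $1/10$. By (b) and injectivity, $|\mathcal B|\le640\delta m$. Rescaling $\bar D$ yields
$$\mu\,N_H\Big(\frac1{40C_1(\delta+\eta)}\Big)\le1280\,\delta.$$
This is the first inequality of (3). With $\eta=0$ it gives $\gamma(H,\mu)\lesssim\delta$, and then (1) follows from Theorem 6. Inequality (2) follows from (a) and (c).

Finally, every cut satisfies
$$h(G)\sum_{i,j\in V}D(i,j)\le2d\sum_{ij\in E}D(i,j),$$
so by (F1) our $D$ does too. A $D$-ball of radius $1/10$ has at most $4rm<d/3$ vertices. Hence $\sum_{i,j}D(i,j)\ge d^2/15$. Together with (a), this gives $h(G)\lesssim\delta+\eta$. ∎

### B.4 Proofs of Theorem 8 and Remark 11

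**2 ⇒ 1.** Condition 2 implies $\sup_G\gamma(G,\mu)\to0$ as $\mu\to0$. Apply Theorem 6.

**1 ⇒ 2.** Fix $0<\delta\le1/540$. Choose $\mu$ so that every $G\in\mathcal G$ with $d\ge24r/\mu$ has a complementary law of bias at most $\delta$. The remaining graphs satisfy $N_G(R)\le24r/\mu$ for all $R$.

For a graph with $d\ge24r/\mu$, apply Proposition B.4. By (a), fewer than $rm$ edges have $D(i,j)>C_1\delta$. Add their endpoints to $Y$ to obtain a set $Y'$ with $|Y'|\le5rm$. Define
$$\chi_i=\min\{1,\delta\operatorname{dist}_G(i,Y')\},\qquad D'(i,j)=\mathbb E|\chi_i\zeta_i-\chi_j\zeta_j|.$$
On every edge,
$$D'(i,j)\le|\chi_i-\chi_j|+\min\{\chi_i,\chi_j\}D(i,j)\le(1+C_1)\delta.$$
At most $5rm(\Delta+1)^{1/\delta}$ vertices have $\chi_i<1$, and $D'=D$ on pairs of the other vertices. Those other vertices that lie in a given $D'$-ball of radius $1/20$ are contained in one $D$-ball of radius $1/10$, and they avoid $Y$. By (b),
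$$N_G\Big(\frac1{20(1+C_1)\delta}\Big)\le m+5rm(\Delta+1)^{1/\delta}.$$
This bound is uniform in $G$, and $\delta$ is arbitrarily small.

**2 ⇒ 3.** For $p=1,\dots,d$, let $R_p=2^{p+1}$ and let $D_p$ attain $N_G(R_p)$. Let $\zeta^p$ be the signs given by Lemma A.1 for $D_p/R_p$. Put $\Phi_G(i)=(\zeta_i^p)_{p\le d}$, viewed in a direct sum of $L^2$ spaces. Then
$$\|\Phi_G(i)-\Phi_G(j)\|^2=\sum_{p\le d}2\big(1-e^{-D_p(i,j)/R_p}\big).$$
This is at most $1$ on edges. The $p$-th term exceeds $1$ when $D_p(i,j)>R_p$.

Given $R$, let $q=\lfloor R^2\rfloor+1$. If $d\ge q$ and $\|\Phi_G(i)-\Phi_G(j)\|\le R$, then $D_p(i,j)\le R_p$ for some $p\le q$. So in every case a ball of radius $R$ contains at most $q+\sum_{p\le q}N_G(R_p)$ vertices.

**3 ⇒ 2.** This follows from (F1). ∎

*Proof of Remark 11.* The example is in the spirit of Arzhantseva and Tessera (2019). Let $\tilde X_\ell$ be the two-fold cover of $X_\ell$ given by (F5). Pulling back pseudometrics gives $N_{\tilde X_\ell}\le2N_{X_\ell}$. By (F3), the covers satisfy condition 2.

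Let $\Phi$ be any 1-Lipschitz map from $\tilde X_\ell$ to Hilbert space. Put $f(v)=\Phi(v)-\Phi(v')$, where $v'$ is the other vertex in the fiber of $v$. The function $f$ is odd, so (F5) gives
$$(4-2\sqrt3)\sum_v\|f(v)\|^2\le\sum_{vw\in E(\tilde X_\ell)}\|f(v)-f(w)\|^2\le8|V(\tilde X_\ell)|.$$
Hence some fiber has an image of bounded diameter. The graph distance between its two vertices is at least the girth of $X_\ell$, which tends to infinity. So the covers have no uniform coarse embedding. ∎

### B.5 Proof of Theorem 9

We repeatedly use that $N_H(R)$ is at least the size of any graph ball of radius $R$ in $H$.

**(a)** The independent mask is $(0,1)$-flat, so Lemma B.1 gives the upper bound. The graph is vertex-transitive and $\gamma\ge\mu$, so Theorem 7 gives the lower bound.

**(b)** Tile $\mathbb Z^k$ by cubes of side $L=\lceil\mu^{-1/(k+1)}\rceil$ with a uniformly random shift. Assign the cubes to the views by fair coins. The kernel is $(1/L,(2L)^k)$-flat at level $1/2$, which gives the upper bound.

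A random translation shows that $H=[\lceil s/2\rceil]^k$ is spread in $G$. We have $N_H(R)\gtrsim\min\{R,s\}^k$ and $\mu s^k\ge1$. Therefore $\gamma(H,\mu)\gtrsim\mu^{1/(k+1)}$.

**(c)** Let $L=\lceil\frac12\log_2(1/\mu)\rceil$. Remove every $L$-th level of edges, with a uniformly random offset, and assign the components by fair coins. The kernel is $(1/L,L2^L)$-flat at level $1/2$, which gives the upper bound.

For the lower bound, take the first level with at least $24r/\mu$ vertices. It has fewer than $48r/\mu$ vertices. The subtrees rooted there are disjoint copies of a complete binary tree $H$ with at least $1/\mu$ vertices. So $H$ is spread, and $N_H(R)\ge\min\{2^{R-1},1/\mu\}$. Hence $\gamma(H,\mu)\gtrsim1/\log(1/\mu)$.

**(d)** For large $\ell$, fact (F3) gives $N_G(R)\le2\cdot3^R$ for $R\le\log(1/\mu)$. Large girth also gives $N_G(R)\ge\min\{3^{\lfloor R\rfloor},1/\mu\}$. Thus $\gamma\asymp1/\log(1/\mu)$, and Theorem 6 gives the upper bound on $\beta^\star$.

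For the lower bound, we show that $K$ must level off within distance $O(\log m)$, and that this forces it to be large on edges. Let $\pi$ be complementary and $\delta=\beta(\pi)$. We may assume $\delta\le(\log(1/\mu))^{-1/2}$.

For $\mu\le\mu_0$, Lemma B.2 gives $\omega(S)\le\sqrt{2r}\,\delta\le\sqrt\delta\le1/270$ for all $S$. So $Z=\emptyset$ in the proof of Proposition B.4. That proof gives $1/m\lesssim\delta$, and its Steps 1 and 2 give
$$\bar K(T)=(1+O(\sqrt\delta))\,\theta\quad\text{for all }|T|=m,\qquad\quad\sum_{ij\in E}K_{ij}\lesssim\delta\theta d.\tag{8}$$

Let $\Pi$ be the lazy random walk matrix of $G$, with eigenvalues $\lambda_p\in[0,1]$ and orthonormal eigenvectors $\phi_p$. Put
$$\psi(t)=\frac1d\sum_{i,j}(\Pi^t)_{ij}K_{ij}.$$
The matrix $J-2K$ is the second-moment matrix of the sign vector of $A$. It is therefore positive semidefinite with trace $d$. Consequently,
$$\psi(t)=\sum_{p:\lambda_p<1}a_p(1-\lambda_p^t),\qquad a_p=\frac{\phi_p^\top(J-2K)\phi_p}{2d}\ge0.$$
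Since $G$ is connected, $\psi(\infty)=\bar K(V)$. Averaging (8) over $T$ gives $\psi(\infty)=(1+O(\sqrt\delta))\theta$. The second part of (8) gives $\psi(1)\lesssim\delta\theta$. By Jensen's inequality,
$$1-\frac{\psi(t)}{\psi(\infty)}\ge\Big(1-\frac{\psi(1)}{\psi(\infty)}\Big)^t\ge e^{-C\delta t}.\tag{9}$$

Choose an integer $t\asymp\log m$ with $((2+\sqrt3)/4)^t\le m^{-3}$. For large $\ell$ the girth exceeds $2t+1$, so by (F4) all entries of $\Pi^t$ are at most $m^{-3}$. Draw $m$ independent vertices from row $v$ of $\Pi^t$. They are distinct with probability at least $1-1/m$. Averaging $K$ over their pairs, and using $K\ge0$ and (8), gives
$$\sum_{i,j}(\Pi^t)_{vi}(\Pi^t)_{vj}K_{ij}\ge(1-O(\sqrt\delta))\,\theta.$$
The average of the left side over $v$ is $\psi(2t)$. Hence (9) implies $e^{-2C\delta t}\lesssim\sqrt\delta$. For small $\mu_0$ it follows that
$$\delta t\gtrsim\log(1/\delta)\ge\tfrac12\log\log(1/\mu),$$
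which is the claimed lower bound.

**(e)** The first claim is (3) with $\eta=0$.

For the second, let $S$ attain $h=h(G)$. Average the cut defined by $S$ over all automorphisms of $G$. Every edge orbit covers $V$, so it has at least $d/2$ edges. The averaged cut is therefore at most $2h|S|/d$ on each edge, while its mean over all pairs is at least $|S|/d$. After rescaling, we have an invariant $\ell_1$-pseudometric $D$ that is at most $1$ on edges, with $D(i,j)\ge1/(2h)$ for some pair $i,j$.

Let $R\ge1$. Along a path from $i$ to $j$, the function $D(i,\cdot)$ visits $[4Rp,4Rp+1)$ for each integer $0\le p\le1/(8hR)$. This gives at least $1/(8hR)$ disjoint balls of radius $R$. All such balls have the same size by invariance, so $N_G(R)\le8hRd$. If $\mu dh\le1$, take $R=(\mu dh)^{-1/2}$. Otherwise the claim follows from $\gamma\le1$. ∎

## Appendix C. Omitted Proofs for Section 4

*Proof of Theorem 12.* The lower bound follows from the first assertion of Proposition B.4.

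For the upper bound we use a variant of the random covering construction of Alon (1986). Put each vertex in $A$ independently with probability $p=1/(\Delta+1)$. If neither $j$ nor any neighbor of $j$ lies in $A$, put $j$ in $B$ with probability $(1-p)^{\Delta-\deg j}$.

Then $K$ vanishes on the diagonal and on the edges. Every other entry equals $\theta=2p(1-p)^{\Delta+1}\gtrsim1$. So $K$ is $(0,\Delta+1)$-flat at level $\theta$, and Lemma B.1 applies. ∎

*Proof of Theorem 13.* Both inequalities of (3) were proved in Appendix B.3.

On the grid, take $H$ as in the proof of Theorem 9(b). With $\delta=\beta(\pi)$, inequality (3) gives
$$\delta\gtrsim\min\{\mu(\delta+\eta)^{-k},1\}.$$
Considering the cases $\delta\ge\eta$ and $\delta<\eta$ proves the lower bound.

Complementary laws have discard rate zero, so $\beta_\eta^\star\lesssim\mu^{1/(k+1)}$. It remains to prove $\beta^\star_\eta\lesssim\mu\eta^{-k}$. Let $L=\lceil3^k/\eta\rceil$ and $N=(2L+1)^k$. We may assume $\mu N\le1$, since otherwise the bound is trivial. Draw $a$ uniformly from $\{-L,\dots,s\}^k$, and set
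$$A=V\cap(a+\{1,\dots,L\}^k),\qquad B=V\setminus(a+\{0,\dots,L+1\}^k).$$
Every vertex lies in $A$ with the same probability $p$. It is discarded with probability
$$p\big((1+2/L)^k-1\big)\le3^kp/L\le\eta p.$$
The kernel is at most $2p$ and vanishes on edges. It equals $2p$ whenever $\|i-j\|_\infty>L$. Thus it is $(0,N)$-flat at level $2p$.

Since $N\le1/\mu\le d/2$, we have $\operatorname{med}(K)=2p$, so the discard rate is at most $\eta$. Lemma B.1 gives $\beta(\pi)\lesssim\mu N\lesssim\mu\eta^{-k}$. ∎
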